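# Interacting Markov chain Monte Carlo without simultaneous ergodicity: central limit theorems under a sharp moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interacting and sequential Markov chain Monte Carlo (MCMC) algorithms use kernels that target approximations of a distribution of interest. Their known central limit theorems assume that the kernels actually simulated are ergodic, with controlled constants. We remove this assumption for Hastings and random scan Gibbs kernels. For Feynman–Kac flows we prove a central limit theorem at every level, on general state spaces, assuming a spectral gap for the limiting kernels and a moment of order $3/2$ for a density ratio of the model. No weaker moment condition suffices. For Gaussian random walk Metropolis with bounded potentials and transition densities, the moment condition follows from the spectral gap. This extends a theorem of Caprio and Johansen for two interacting levels on a compact space.

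## 1 Introduction

Let $\mathsf X$ be a Polish space with a $\sigma$-finite reference measure $\lambda$. An MCMC method assigns to a target $\mu$ a Markov kernel $P_\mu$ with $\mu P_\mu=\mu$. Kernels act on functions by $Pf(x)=\int f(y)P(x,dy)$ and on measures by $\rho P(f)=\rho(Pf)$. We identify measures with their $\lambda$-densities, write $\|\cdot\|$ for the total variation ($L^1$) norm, and let $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_{L^2(\lambda)}$ be the Hellinger distance. For probability measures, $\|\mu-\nu\|\le 2h(\mu,\nu)$.

Suppose that $\mu$ is available only through approximations $\mu_1,\mu_2,\dots$. *Sequential MCMC* (sMCMC) takes $n$ steps with $P_{\mu_n}$. *Interacting MCMC* (iMCMC) takes its $k$-th step with $P_{\mu_k}$ [6]. In the main application, Feynman–Kac flows, each of several levels builds its approximations from the output of the level below.

Bercu, Del Moral and Doucet [5] prove a central limit theorem (CLT) for iMCMC at all levels, and Finke, Doucet and Johansen [8] do so for sMCMC. Both assume ergodicity and Lipschitz bounds that are uniform in the starting point and in the target. Fort, Moulines, Priouret and Vandekerkhove [9] allow non-compact spaces, but each simulated kernel must satisfy a geometric drift condition with a common Lyapunov function. Their application has two levels, and they point out the difficulty of going further. Caprio and Johansen [7] derive mean value inequalities for $\mu\mapsto P_\mu$ and combine them with simultaneous drift and minorization conditions. For iMCMC they also need Lipschitz constants that are uniform in the starting point, and their Feynman–Kac result [7, Theorem 6] concerns two levels on a compact space.

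Here the only ergodicity assumption is a spectral gap for the limiting kernel $P_\mu$. For bounded test functions, the required accuracy of the approximation is

$$n^{-1/2}\sum_{k=1}^n h(\mu_k,\mu)^2\longrightarrow 0 .$$

Our main result, Theorem 3, shows that this accuracy propagates through any number of Feynman–Kac levels and gives

$$\sqrt n\,[\eta^{(p)}_n-\eta^{(p)}](f)\Rightarrow N\Big(0,\sum_{j=1}^p\binom{2(p-j)}{p-j}\sigma_j^2(f_j)\Big),$$

in the notation of Section 3.2. The variance formula is the one found in [5]. What is new is its range of validity. We need no compactness, continuity, drift or minorization, and infinitely many of the simulated kernels may be reducible. Theorem 4 shows that the moment condition is sharp.

The proof rests on the observation that in iMCMC the *unnormalized* target only gains mass, so that the Dirichlet form of its kernel increases too. Section 2 develops the consequences of this monotonicity. Section 3 states the limit theorems and Section 4 discusses their scope. The longer proofs are in the appendices.

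## 2 Markov chain Monte Carlo calculus for monotone families

### 2.1 Families of Markov kernels

We index kernels by finite non-zero measures $\gamma\ll\lambda$, measurably and with $P_{t\gamma}=P_\gamma$ for $t>0$. Set

$$F_\gamma(dx,dy)=\gamma(dx)P_\gamma(x,dy),\qquad \mathcal E_\gamma(u)=\tfrac12\int(u(x)-u(y))^2F_\gamma(dx,dy).$$

**Definition 1 (Monotone family).** A family is *monotone* if each $P_\gamma$ is $\gamma$-reversible and, for some $\kappa<\infty$:

- **(F1)** $\|F_\gamma-F_{\gamma'}\|\le\kappa\|\gamma-\gamma'\|$ for all $\gamma,\gamma'$;
- **(F2)** $\gamma\le\gamma'$ implies $\mathcal E_\gamma(u)\le\mathcal E_{\gamma'}(u)$ for all bounded $u$.

By the triangle inequality, (F1) gives the mean value inequality

$$\int\gamma(dx)\,\|P_\gamma(x,\cdot)-P_{\gamma'}(x,\cdot)\|\le(\kappa+1)\|\gamma-\gamma'\|. \tag{1}$$

Unlike the constants in [7, Section 2.4], this one does not depend on the targets. For Gibbs kernels, bounds of this kind are due to Ascolani and Zanella [3] and to Ascolani, Roberts and Zanella [2].

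**Example 1 (The Hastings family).** Fix a proposal density $q$ and a non-decreasing balancing function $g:[0,\infty)\to[0,1]$ with $g(t)=tg(1/t)$. The Metropolis and Barker rules are included. Put $H(a,b)=ag(b/a)$ and $H(0,b)=0$. The function $H$ is symmetric and non-decreasing in $b$, hence also in $a$. Moreover $a-H(a,b)=a(1-g(b/a))$ is non-decreasing in $a$. So $H$ is $1$-Lipschitz in each variable.

With $a=\gamma(x)q(x,y)$ and $b=\gamma(y)q(y,x)$, accepted and rejected proposals have densities $H(a,b)$ and $a-H(a,b)$. Monotonicity of $H$ gives (F2). Changing $a$ by $t$ moves this pair of densities by $|t|$ in $\ell^1$, and changing $b$ by $t$ moves it by at most $2|t|$. Integration gives (F1) with $\kappa=3$.

**Example 2 (The random scan Gibbs family).** On a product space, let $P_\gamma$ resample coordinate $i$ from its full conditional. Then $\mathcal E_\gamma(u)=\inf_v\int(u(x)-v(x_{-i}))^2\gamma(dx)$, which gives (F2). On each fibre, $F_\gamma$ has the form $a\otimes a/\|a\|$, where $a$ is the restriction of $\gamma$ to the fibre. The derivative of this expression in a direction $d$ has three terms, each of norm at most $\|d\|$. So (F1) holds with $\kappa=3$. Both properties are preserved by mixing over $i$ with fixed weights.

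### 2.2 A Poincaré inequality for nearby invariant distributions

For a probability measure $\mu$, we say that $P_\mu$ has a *spectral gap* if $\mathcal E_\mu(u)\ge\vartheta\operatorname{Var}_\mu(u)$ for some $\vartheta\in(0,1]$ and all $u\in L^2(\mu)$. This property need not pass to nearby targets. It does survive outside a set whose mass is quadratic in the Hellinger distance.

**Proposition 1.** *Let the family be monotone, let $\mu>0$ a.e., and let $P_\mu$ have a spectral gap. There is $C=C(\kappa,\vartheta)$ with the following property. For every probability measure $\nu\ll\lambda$ there is a set $A$ on which $\nu\le4\mu$, such that*

$$\nu(A^c)\le Ch(\nu,\mu)^2,\qquad \inf_{a\in\mathbb R}\int_A(u-a)^2d\nu\le C\,\mathcal E_\nu(u)\quad\text{for all }u\in L^2(\nu).$$

*Proof.* See Appendix A.1. ∎

The proof adapts the pruning argument for expander graphs [4, 19]. The closest statement for MCMC is the stability of approximate conductance in [2, Section 5.1].

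### 2.3 Chains with increasing invariant measures

Fix a monotone family and measures $\gamma_1\le\gamma_2\le\cdots$, and let $Z_k\sim P_{\gamma_k}(Z_{k-1},\cdot)$. Write $\rho_k$ for the law of $Z_k$. By invariance, $\rho_0\le K\gamma_1$ implies $\rho_{k-1},\rho_k\le K\gamma_k$ for all $k$. The next two inequalities use no ergodicity.

**Proposition 2.** *If $\rho_0\le K\gamma_1$ for some $K<\infty$, then*

$$\int\frac{\rho_n^2}{\gamma_n}\,d\lambda\le\frac4n\sum_{k=1}^n\int\frac{\rho_0^2}{\gamma_k}\,d\lambda .$$

**Proposition 3.** *Let $\rho_0\le\gamma_1$ be a finite measure. Let $f_k\in L^2(\gamma_k)$ satisfy $\gamma_k(f_ku)^2\le\alpha_k\mathcal E_{\gamma_k}(u)$ for all $u\in L^2(\gamma_k)$. Then*

$$\mathbb E_{\rho_0}\Big[\Big(\sum_{k=1}^n\{f_k(Z_{k-1})+f_k(Z_k)\}\Big)^2\Big]\le8\sum_{k=1}^n\alpha_k .$$

*Proofs.* See Appendices A.2 and A.3. ∎

Proposition 3 is an inhomogeneous form of the $H_{-1}$ variance bound of Kipnis and Varadhan [12]. Proposition 2 uses Rayleigh's monotonicity principle. It is related to work on random walks among increasing conductances: see [1], the merging estimates in [15], and the recurrence theorems of Li and Park [14] and Moumeni [16].

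## 3 Applications

### 3.1 Efficiency of MCMC with approximations

We make one assumption on the limiting chain.

- **A1.** The family is monotone, $\mu>0$ a.e., and $P=P_\mu$ has a spectral gap.

For reversible chains a spectral gap follows from geometric ergodicity [17]. It is equivalent to the usual CLT holding for all functions in $L^2(\mu)$ [18]. For $f\in L^2(\mu)$, let $\hat u\in L^2(\mu)$ solve $\hat u-P\hat u=f-\mu(f)$. The asymptotic variance of the limiting chain is $\sigma^2(f)=\mu(\hat u^2)-\mu((P\hat u)^2)$.

Let $\mu_n\ll\lambda$ be possibly random probability measures. For $s\in[2,\infty]$ and $f\in L^s(\mu)$, put

$$h_n=h(\mu_n,\mu),\qquad e_n=\big(1+\|f\|_{L^s(\mu_n)}\big)\,h_n^{2-2/s}.$$

Always $h_n^2\le2e_n$, and $e_n=O(h_n^2)$ when $s=\infty$. A limit in law holds *conditionally* if the conditional characteristic functions converge in probability.

#### 3.1.1 Sequential MCMC

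Given a $\sigma$-field determining $\mu_n$, let $(Y_{n,k})_{k\le n}$ be a Markov chain with kernel $P_{\mu_n}$. It starts either from $\mu_n$ or from a fixed law with a density.

**Theorem 1.** *Assume A1. If $\sqrt n\,e_n\to0$ in probability, then, conditionally,*

$$n^{-1/2}\sum_{k=1}^n\{f(Y_{n,k})-\mu_n(f)\}\Rightarrow N(0,\sigma^2(f)).$$

*Proof.* See Appendix B.1. ∎

#### 3.1.2 Interacting MCMC

Given a $\sigma$-field determining the whole sequence $(\mu_k)$, let $(Z_k)$ be a Markov chain with $Z_k\sim P_{\mu_k}(Z_{k-1},\cdot)$. We assume that, almost surely:

- **B1.** There are $c<\infty$ and $a_k\in[k/c,ck]$ such that $a_1\mu_1\le a_2\mu_2\le\cdots$.
- **B2.** The conditional law of $Z_0$ is absolutely continuous with respect to $\mu_1$.

**Theorem 2.** *Assume A1, B1 and B2. If $n^{-1/2}\sum_{k\le n}e_k\to0$ almost surely, then, conditionally,*

$$n^{-1/2}\sum_{k=1}^n\{f(Z_k)-\mu_k(f)\}\Rightarrow N(0,\sigma^2(f)).$$

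*Proof.* See Appendix B.2. ∎

Suppose in addition that $n^{-1/2}\sum_{k\le n}[\mu_k-\mu](f)\Rightarrow N(0,v)$. Since the limit in Theorem 2 is conditional, centering at $\mu(f)$ then gives the limit $N(0,\sigma^2(f)+v)$. The same holds in Theorem 1 if $\sqrt n[\mu_n-\mu](f)\Rightarrow N(0,v)$. These are the conclusions of [7, Theorems 3 and 5].

### 3.2 Feynman–Kac flows

Given an initial law $\eta^{(1)}$, potentials $G_j$ and transition densities $M_j$, define

$$L_j(x,y)=\frac{G_j(x)M_j(x,y)}{\eta^{(j)}(G_j)},\qquad \eta^{(j+1)}=\eta^{(j)}L_j,\qquad \ell_j(x,y)=\frac{L_j(x,y)}{\eta^{(j+1)}(y)} .$$

Let $\eta_n^{(j)}$ be the empirical measure of samples $1,\dots,n$ at level $j$. The approximate targets are

$$\mu_n^{(1)}=\eta^{(1)},\qquad \mu_n^{(j+1)}=\frac{\eta_n^{(j)}L_j}{\eta_n^{(j)}(L_j1)} .$$

Given the lower levels, level $j$ runs the chain of Section 3.1.1 or Section 3.1.2 with these targets, from an initial law allowed there. These are Algorithms 1 and 2 of [7]. The space and the family may depend on the level. Fix $p\ge1$ and assume:

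- **FK1.** For $j\le p$, $\eta^{(j)}$ and its family satisfy A1. For $j<p$, $G_j$ is positive and bounded.
- **FK2.** For some $r\in[3/2,2)$ and all $j<p$, $\iint\ell_j^r\,d\eta^{(j)}d\eta^{(j+1)}<\infty$.

Let $\sigma_j^2$ be the asymptotic variance of the limiting chain at level $j$.

**Theorem 3.** *Assume FK1 and FK2. Let $f$ be bounded or, if $r>3/2$, let $f\in L^s(\eta^{(p)})$ for some $s>(2r-2)/(2r-3)$. Put $f_p=f-\eta^{(p)}(f)$ and $f_j=L_jf_{j+1}$. For iMCMC,*

$$\sqrt n\,[\eta_n^{(p)}-\eta^{(p)}](f)\Rightarrow N\Big(0,\sum_{j=1}^p\binom{2(p-j)}{p-j}\sigma_j^2(f_j)\Big).$$

*For sMCMC the same holds with variance $\sum_{j=1}^p\sigma_j^2(f_j)$.*

*Proof.* See Appendix B.3. ∎

Condition FK2 involves only the model. When $L_j$ is bounded,

$$\iint\ell_j^r\,d\eta^{(j)}d\eta^{(j+1)}\le\|L_j\|_\infty^{r-1}\int\eta^{(j+1)}(y)^{2-r}\lambda(dy). \tag{2}$$

In that case FK2 is automatic if $\lambda$ is finite, as for Lebesgue measure on a compact set. It is also automatic in the following non-compact setting.

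**Corollary 1.** *Let $\mathsf X=\mathbb R^d$, and use random walk Metropolis kernels whose increments have all moments. Assume FK1 and that the densities $M_j$ are bounded. Then both conclusions of Theorem 3 hold for every $f\in L^s(\eta^{(p)})$ with $s>2$.*

*Proof.* Let $X\sim\eta^{(j)}$ and let $\zeta$ be an independent increment. Applying the spectral gap to the indicator of a ball gives, for large $t$,

$$\tfrac\vartheta2\,\mathbb P(|X|>t)\le\mathbb P(|X|\le t<|X|+|\zeta|).$$

Integrate against $bt^{b-1}dt$ for an integer $b\ge1$. The right side gives at most $\mathbb E[(|X|+|\zeta|)^b-|X|^b]$, which is finite if $\mathbb E|X|^{b-1}<\infty$. By induction, $X$ has all moments. Hölder's inequality now shows that (2) is finite for every $r\in(1,2)$. Take $r$ close to $2$. ∎

For example, the corollary covers the bootstrap flow of any non-degenerate linear Gaussian state-space model with Gaussian random walk proposals, since the limiting chains are geometrically ergodic [11].

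In general, the moment of order $3/2$ cannot be weakened.

**Theorem 4.** *Let $\Psi:[0,\infty)\to[0,\infty)$ satisfy $\Psi(t)=o(t^{3/2})$ as $t\to\infty$. There is a two-level model on a countable space, with Metropolis–Hastings kernels, such that:*

1. *FK1 holds and both limiting chains are uniformly ergodic;*
2. *$\Psi(\ell_1)$ is integrable for $\eta^{(1)}\otimes\eta^{(2)}$, as is $\ell_1^r$ for every $r\in(1,3/2)$;*
3. *for each of the two algorithms there is a bounded $f$ for which $\sqrt n[\eta_n^{(2)}-\eta^{(2)}](f)$ is not tight.*

*Proof.* See Appendix B.4. ∎

## 4 Discussion

For monotone families, the stability of the approximate chains can be proved from properties of the limiting chain. Remark 1 gives a model covered by Theorem 3 in which infinitely many simulated kernels are reducible, so that the hypotheses of [5, 7, 9] fail.

Our assumptions do not contain those of the abstract theorems in these papers. We use reversibility, initial laws with densities, a Hellinger rate and, for iMCMC, the monotonicity B1. We therefore do not treat deterministic scan Gibbs samplers or general target-dependent proposals. Path-space flows on continuous spaces are also excluded, because their transitions have no density. Theorem 4 establishes sharpness for bounded test functions, and we do not claim that the range of $s$ in Theorem 3 is optimal.

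## References

1. G. Amir, I. Benjamini, O. Gurel-Gurevich, G. Kozma. Random walk in changing environment. *Stochastic Process. Appl.* 130 (2020).
2. F. Ascolani, G. O. Roberts, G. Zanella. Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416.
3. F. Ascolani, G. Zanella. Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Ann. Statist.* 52 (2024).
4. A. Bagchi, A. Bhargava, A. Chaudhary, D. Eppstein, C. Scheideler. The effect of faults on network expansion. arXiv:cs/0404029.
5. B. Bercu, P. Del Moral, A. Doucet. Fluctuations of interacting Markov chain Monte Carlo methods. *Stochastic Process. Appl.* 122 (2012).
6. A. Brockwell, P. Del Moral, A. Doucet. Sequentially interacting Markov chain Monte Carlo methods. *Ann. Statist.* 38 (2010).
7. R. Caprio, A. M. Johansen. A calculus for Markov chain Monte Carlo: studying approximations in algorithms. arXiv:2310.03853.
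8. A. Finke, A. Doucet, A. M. Johansen. Limit theorems for sequential MCMC methods. *Adv. Appl. Probab.* 52 (2020).
9. G. Fort, E. Moulines, P. Priouret, P. Vandekerkhove. A central limit theorem for adaptive and interacting Markov chains. *Bernoulli* 20 (2014).
10. P. Hall, C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.
11. S. F. Jarner, E. Hansen. Geometric ergodicity of Metropolis algorithms. *Stochastic Process. Appl.* 85 (2000).
12. C. Kipnis, S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104 (1986).
13. G. F. Lawler, A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Trans. Amer. Math. Soc.* 309 (1988).
14. R. Li, J. Park. Recurrence and transience of random walks in monotonically changing environments. arXiv:2609.28848.
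15. N. Moumeni. Quantitative merging for time-inhomogeneous Markov chains in non-decreasing environments via functional inequalities. arXiv:2404.11432.
16. N. A. Moumeni. Recurrence and transience of random walks: non-decreasing conductances and growing domains. arXiv:2611.15999.
17. G. O. Roberts, J. S. Rosenthal. Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* 2 (1997).
18. G. O. Roberts, J. S. Rosenthal. Variance bounding Markov chains. *Ann. Appl. Probab.* 18 (2008).
19. T. Saranurak, D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. arXiv:1812.08958.

## A Appendix to Section 2

### A.1 Proof of Proposition 1

We use Cheeger's inequality [13]: if a kernel is reversible for a probability $\pi$, and its flux out of $S$ is at least $\Phi\pi(S)$ whenever $\pi(S)\le1/2$, then its spectral gap is at least $\Phi^2/8$.

Let $h=h(\nu,\mu)$. We may assume $32\kappa h^2/\vartheta\le1/2$, since otherwise $A=\emptyset$ works. The definition of $h$ gives $\mu(4\nu<\mu)\le4h^2$ and $\nu(\nu>4\mu)\le4h^2$. Put $\tilde\mu=\mu\wedge4\nu$ and $\tilde F=F_{\tilde\mu}$. Then $\|\mu-\tilde\mu\|\le4h^2$, so (F1) and the gap give

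$$\tilde F(S\times S^c)\ge\vartheta\mu(S)\mu(S^c)-4\kappa h^2\quad\text{for all }S.$$

Call a set $B$ *loose* if $\mu(B)\le3/4$ and $\tilde F(B\times B^c)\le\vartheta\mu(B)/8$. By the last display, every loose set has $\mu(B)\le32\kappa h^2/\vartheta\le1/2$.

The empty set is loose, and so is any increasing countable union of loose sets. Successively choose loose supersets whose measure is within $2^{-i}$ of the supremum available at step $i$. Their union $B$ is loose and has no loose superset of larger measure.

Let $S\subset B^c$ with $0<\mu(S)\le\mu(B^c)/2$. Then $\mu(B\cup S)\le3/4$ and $B\cup S$ is not loose, so

$$\tfrac\vartheta8(\mu(B)+\mu(S))<\tilde F(B\times B^c)+\tilde F(S\times(B^c\setminus S)).$$

Hence $\tilde F(S\times(B^c\setminus S))\ge\vartheta\mu(S)/8$. The restriction of $\tilde F$ to $B^c\times B^c$ is symmetric, with marginals at most $\mu$. Adding mass on the diagonal makes it the flux of a $\mu|_{B^c}$-reversible kernel. Cheeger's inequality and (F2) give, for bounded $u$,

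$$\inf_a\int_{B^c}(u-a)^2d\mu\le512\,\vartheta^{-2}\mathcal E_{\tilde\mu}(u)\le2048\,\vartheta^{-2}\mathcal E_\nu(u).$$

Take $A=B^c\cap\{\nu\le4\mu\}$. Then $\nu(A^c)\le4\mu(B)+4h^2$. The Poincaré inequality follows for bounded $u$, and extends to $L^2(\nu)$ by truncation. ∎

### A.2 Proof of Proposition 2

Write $\mathcal E_k$ for $\mathcal E_{\gamma_k}$ and for its bilinear form. For a finite signed measure $\chi$, set

$$\mathcal H_k(\chi)=\sup_{\phi\text{ bounded}}\{2\chi(\phi)-\mathcal E_k(\phi)\}\in[0,\infty].$$

By (F2), $\mathcal H_{k+1}\le\mathcal H_k$. Let $\chi_k=\rho_k-\rho_0$, and let $u=d\rho_{k-1}/d\gamma_k$, which is bounded and non-negative. Since $\rho_k(\phi)=\rho_{k-1}(\phi)-\mathcal E_k(u,\phi)$,

$$2\chi_k(\phi)-\mathcal E_k(\phi)=\big[2\chi_{k-1}(\phi+u)-\mathcal E_k(\phi+u)\big]-2\chi_{k-1}(u)+\mathcal E_k(u).$$

Also $\mathcal E_k(u)=\rho_{k-1}(u)-\rho_k(u)\le\rho_{k-1}(u)$. Taking suprema,

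$$\mathcal H_k(\chi_k)\le\mathcal H_k(\chi_{k-1})+2\int\frac{\rho_0\rho_{k-1}}{\gamma_k}-\int\frac{\rho_{k-1}^2}{\gamma_k}.$$

Sum over $k$, using $\mathcal H_1(\chi_0)=0$ and $\mathcal H_n(\chi_n)\ge0$. The Cauchy–Schwarz inequality then yields

$$\sum_{k=1}^n\int\frac{\rho_{k-1}^2}{\gamma_k}\le4\sum_{k=1}^n\int\frac{\rho_0^2}{\gamma_k}.$$

Finally, $P_{\gamma_k}$ is a contraction of $L^2(\gamma_k)$, so $\int\rho_k^2/\gamma_{k+1}\le\int\rho_k^2/\gamma_k\le\int\rho_{k-1}^2/\gamma_k$. Each term on the left of the last display is therefore at least $\int\rho_n^2/\gamma_n$. ∎

### A.3 Proof of Proposition 3

Write $P_k=P_{\gamma_k}$. Define $v_n=0$ and, backwards in $k$, $u_k=f_k+v_k$ and $v_{k-1}=f_k+P_ku_k$. Both functions belong to $L^2(\gamma_k)$. The sum in the statement equals

$$v_0(Z_0)+\sum_{k=1}^n\{u_k(Z_k)-P_ku_k(Z_{k-1})\}.$$

These terms are orthogonal. As $\rho_{k-1}\le\gamma_k$, the second moment is at most

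$$T=\gamma_1(v_0^2)+\sum_kd_k,\qquad d_k=\gamma_k(u_k^2)-\gamma_k((P_ku_k)^2).$$

Expanding the squares gives

$$\gamma_k(v_{k-1}^2)-\gamma_k(v_k^2)+d_k=2\gamma_k\big(f_k(u_k+P_ku_k)\big).$$

Since $(1-x)(1+x)^2\le2(1-x^2)$ on $[-1,1]$, the spectral theorem gives $\mathcal E_{\gamma_k}(u_k+P_ku_k)\le2d_k$. Sum over $k$ and use $\gamma_{k+1}(v_k^2)\ge\gamma_k(v_k^2)$. We obtain $T\le2\sum_k\sqrt{2\alpha_kd_k}\le(8T\sum_k\alpha_k)^{1/2}$, which proves the claim. ∎

## B Appendix to Section 3

We first take the targets to be deterministic and assume A1. Write $P_k=P_{\mu_k}$, let $Z_k\sim P_k(Z_{k-1},\cdot)$, and let $A_k$ be the set given by Proposition 1 for $\nu=\mu_k$. Put

$$\Delta_kf=\tfrac12\{f(Z_{k-1})+f(Z_k)\}-\mu_k(f).$$

Let $I=\{m+1,\dots,m'\}$ and $W\in\sigma(Z_0,\dots,Z_m)$. Call $(I,W)$ *$K$-warm* if there are $t_k\in(0,K]$ with

$$\mathbb P(W,\,Z_m\in\cdot)\le t_{m+1}\mu_{m+1}\le\dots\le t_{m'}\mu_{m'}.$$

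On $W$, the laws of $Z_{k-1}$ and $Z_k$ are then at most $K\mu_k$ for $k\in I$.

**Lemma 1.** *Let $(I,W)$ be $K$-warm and let $f_k\in L^2(\mu)\cap L^1(\mu_k)$. Then $1_W\sum_{k\in I}\Delta_kf_k=U+R$, where*

$$\mathbb EU^2\le CK\sum_{k\in I}\operatorname{Var}_\mu(f_k),$$

$$\mathbb E|R|\le2K\sum_{k\in I}\big\{\mu_k(|f_k|1_{A_k^c})+\mu_k(A_k^c)\mu_k(|f_k|)\big\}\le CK\sum_{k\in I}\|f_k\|_{L^s(\mu_k)}h_k^{2-2/s}.$$

*Proof.* Put $f_k^\circ=(f_k-\mu_k(f_k\mid A_k))1_{A_k}$, or $f_k^\circ=0$ if $\mu_k(A_k)=0$. This function has $\mu_k$-mean zero, and $\mu_k((f_k^\circ)^2)\le4\operatorname{Var}_\mu(f_k)$. Proposition 1 gives $\mu_k(f_k^\circ u)^2\le C\operatorname{Var}_\mu(f_k)\mathcal E_{\mu_k}(u)$. Proposition 3, with $\gamma_k=t_k\mu_k$, now bounds $U=1_W\sum_k\Delta_kf_k^\circ$.

Let $\bar f_k=f_k-\mu_k(f_k)$. The function $\bar f_k-f_k^\circ$ has mean zero, is constant on $A_k$, and equals $\bar f_k$ elsewhere. Its $L^1(\mu_k)$ norm is thus at most $2\mu_k(|\bar f_k|1_{A_k^c})$. This gives the first bound on $R$, and Hölder's inequality gives the second. ∎

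Splitting according to $A_k$ also gives

$$\mu_k(|f|)\le4\mu(|f|)+C\|f\|_{L^s(\mu_k)}h_k^{2-2/s}. \tag{3}$$

Both CLTs use the following approximation. Given $\varepsilon>0$, choose a bounded $u$ with $\|u-\hat u\|_{L^2(\mu)}\le\varepsilon$, and set

$$b_k=u-P_ku,\qquad g_k=f-b_k,\qquad \xi_k=u(Z_k)-P_ku(Z_{k-1}),$$

$$V_k=P_k(u^2)-(P_ku)^2,\qquad V=P(u^2)-(Pu)^2.$$

The $\xi_k$ are bounded martingale differences with conditional variances $V_k(Z_{k-1})$. Also $\mu_k(b_k)=0$, and $\mu(V)\to\sigma^2(f)$ as $\varepsilon\to0$. Since $g_k-\mu(f)=(\mathrm{Id}-P)(\hat u-u)+(P_k-P)u$, inequality (1) gives

$$\operatorname{Var}_\mu(g_k)\le8\varepsilon^2+C_uh_k,\qquad \mu_k(|V_k-V|)+|[\mu_k-\mu](V)|\le C_uh_k. \tag{4}$$

Here $C_u$ may depend on $u$, whereas $C$ does not.

We use the martingale CLT in the following form [10, Chapter 3]. Suppose that the increments of a martingale array are bounded by constants tending to zero, and that the sum of their conditional variances tends in probability to a constant $v$. Then the array converges to $N(0,v)$.

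### B.1 Central limit theorem for sMCMC

*Proof of Theorem 1.* By passing to almost surely convergent subsequences and conditioning, we may take $\mu_n$ deterministic. In row $n$ we use the notation above with $Z_k=Y_{n,k}$ and every target equal to $\mu_n$.

Let $\rho$ be the initial law and $W_n=\{\rho(Z_0)\le K\mu_n(Z_0)\}$. Then $(\{1,\dots,n\},W_n)$ is $K$-warm, and

$$\lim_{K\to\infty}\limsup_n\mathbb P(W_n^c)=0. \tag{5}$$

This is trivial for $\rho=\mu_n$. For fixed $\rho$ it follows from $\mathbb P(W_n^c)\le2\int(\rho-K\mu_n/2)_+\to2\int(\rho-K\mu/2)_+$.

We have

$$\sum_{k=1}^n\{f(Z_k)-\mu_n(f)\}=\sum_{k=1}^n\xi_k+\sum_{k=1}^n\Delta_kg_n+\tfrac12\{g_n(Z_n)-g_n(Z_0)\}+O(\|u\|_\infty).$$

By Lemma 1, (3) and (4), the terms after the martingale have $L^1$ norm at most $\sqrt n(CK\varepsilon+o(1))$ on $W_n$. Lemma 1 applied to $V$, together with (4) and (5), gives $n^{-1}\sum_kV_n(Z_{k-1})\to\mu(V)$ in probability. Hence $n^{-1/2}\sum_k\xi_k\Rightarrow N(0,\mu(V))$. Let $n\to\infty$, then $\varepsilon\to0$, then $K\to\infty$. ∎

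### B.2 Central limit theorem for iMCMC

From now on $m$ ranges over the powers of two, and $I_m=\{m+1,\dots,2m\}$. The next lemma takes the place of a simultaneous drift condition.

**Lemma 2 (Stability).** *Assume A1, B1 and B2, and that $\sum_{k\le n}h_k^2=O(n^{1-\beta})$ for some $\beta\in(0,1)$. There are events $W_m$ such that $(I_m,W_m)$ is $16c^4$-warm and, almost surely, all but finitely many $W_m$ occur.*

*Proof.* It suffices to find events $W_m\in\sigma(Z_0,\dots,Z_m)$ that eventually occur and satisfy

$$\mathbb P(W_m,\,Z_m\in\cdot)\le8c^2\mu_m. \tag{6}$$

Indeed, we can then take $t_k=8c^2a_k/a_m$.

*Step 1: reduction of the initial law.* Choose $k_m\in I_m$ with $h_{k_m}^2=O(m^{-\beta})$. These numbers are summable, so $\mu_{k_m}\to\mu$ a.e. By B1, $\mu_k\ge\mu_{k_m}/(4c^2)$ for $k\in I_{2m}$, and $\mu_k>0$ wherever $\mu_1>0$. Thus $\inf_k\mu_k>0$ holds $\mu_1$-a.e.

Partition the space according to the integer part of $\rho_0/\inf_k\mu_k$, and condition on the piece containing $Z_0$. The bound (6) is preserved when these pieces are mixed. So we may assume that $\rho_0\le K_0\mu_k$ for all $k$. Proposition 2, with $\gamma_k=a_k\mu_k$, now gives

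$$\int\rho_n^2/\mu_n\le4c^2K_0(1+\log n). \tag{7}$$

*Step 2: comparison with the limiting chain.* For large $m$, put $\Lambda=m^{\beta/8}$ and $T=\lceil m^{\beta/4}\rceil$. Since $\sum_{k\le m}h_k=O(m^{1-\beta/2})$, some window $\{l,\dots,l+T\}\subset[m/2,m]$ satisfies

$$\sum_{k=l}^{l+T}\|\mu_k-\mu\|=O(Tm^{-\beta/2}).$$

Let $\tau=\rho_l\wedge\Lambda\mu$. Then

$$\|\rho_l-\tau\|\le\Lambda^{-1}\int\rho_l^2/\mu_l+\Lambda\|\mu_l-\mu\|.$$

Moreover $\tau P^i\le\Lambda\mu$ for all $i$, so telescoping and (1) give

$$\|\tau P_{l+1}\cdots P_{l+T}-\tau P^T\|\le\sum_{i=1}^T\|\tau P^{i-1}(P_{l+i}-P)\|=O(\Lambda Tm^{-\beta/2}).$$

Together with (7), this shows $\|\rho_{l+T}-\tau P^T\|=O(\delta_m)$, where $\delta_m=m^{-\beta/8}\log m$.

*Step 3: use of the gap.* We have $\sup_{-1\le x\le1-\vartheta}|x|^T(1+x)=O(1/T)$. The spectral theorem therefore gives

$$\|\tau P^T+\tau P^{T+1}-2\tau(1)\mu\|=O(\Lambda/T).$$

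Since $\tau P^{T+1}\ge0$ and $\tau(1)\le1$, it follows that $\int(\rho_{l+T}-2\mu_{l+T})_+=O(\delta_m)$. By B1, $\mu_{l+T}P_{l+T+1}\cdots P_m\le2c^2\mu_m$, and hence $\int(\rho_m-4c^2\mu_m)_+=O(\delta_m)$.

The event $W_m=\{\rho_m(Z_m)\le8c^2\mu_m(Z_m)\}$ satisfies (6), and $\mathbb P(W_m^c)\le2\int(\rho_m-4c^2\mu_m)_+$. This is summable over the powers of two, so the Borel–Cantelli lemma completes the proof. ∎

Theorem 2 follows from the next result by conditioning and taking all weights equal to one.

**Proposition 4.** *Assume the hypotheses of Theorem 2, with deterministic targets. Let $w_{n,1}\ge\dots\ge w_{n,n}\ge0$ satisfy $w_{n,k}\le C(n/k)^{1/4}$ and $w_{n,\lceil tn\rceil}\to w(t)$ for $t\in(0,1)$. Then*

$$n^{-1/2}\sum_{k=1}^nw_{n,k}\{f(Z_k)-\mu_k(f)\}\Rightarrow N\Big(0,\sigma^2(f)\int_0^1w(t)^2dt\Big).$$

*Proof.* Write $w_k=w_{n,k}$ and $w_{n+1}=0$. Summation over the blocks $I_m$ shows that, for $x_k\ge0$ and $0\le\theta<\alpha$,

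$$\sum_{k\le n}x_k=o(n^\alpha)\quad\Longrightarrow\quad\sum_{k\le n}(n/k)^\theta x_k=o(n^\alpha). \tag{8}$$

Lemma 2 applies with $\beta=1/2$. Put $J_1=0$ and $J_k=1_{W_m}$ for $k\in I_m$. Almost surely only finitely many $J_k$ vanish. Inserting the factors $J_k$ into any sum below therefore changes it by $O(n^{1/4})$ almost surely, or by $O(n^{1/2})$ when the weights are squared.

*Step 1: symmetrization.* Summation by parts gives

$$2\sum_kw_k\{f(Z_k)-\mu_k(f)-\Delta_kf\}=\sum_k(w_k-w_{k+1})f(Z_k)-w_1f(Z_0).$$

With $J_k$ inserted, the sum on the right has $L^1$ norm at most $C(w_1+\sum_kw_ke_k)=o(\sqrt n)$, by (3) and (8). So it suffices to study $\sum_kw_k(\Delta_kg_k+\Delta_kb_k)$.

*Step 2: the terms $g_k$.* Apply Lemma 1 on $I_m\cap[1,n]$ to the functions $w_kg_k$. By (4), this block has $L^1$ norm on $W_m$ at most

$$C(n/m)^{1/4}\Big[\Big(\sum_{k\in I_m}(8\varepsilon^2+C_uh_k)\Big)^{1/2}+C_u\sum_{k\in I_m}e_k\Big]\le C(nm)^{1/4}(\varepsilon+o(1)),$$

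where $o(1)$ refers to $m\to\infty$. Summing over $m<n$ gives $\mathbb E|\sum_kJ_kw_k\Delta_kg_k|\le C\sqrt n(\varepsilon+o(1))$.

*Step 3: the terms $b_k$.* We have the identity

$$\Delta_kb_k=\xi_k+\{u(Z_{k-1})-u(Z_k)\}+\tfrac12\{b_{k+1}(Z_k)-b_k(Z_{k-1})\}+\tfrac12(P_{k+1}-P_k)u(Z_k).$$

The two terms in braces contribute $O(n^{1/4})$, by summation by parts. Inequality (1), applied to $a_k\mu_k\le a_{k+1}\mu_{k+1}$, gives

$$\mu_k(|(P_{k+1}-P_k)u|)\le C_u(a_{k+1}-a_k)/a_k.$$

The right side has bounded sums over the blocks $I_m$. Thus $\sum_kw_k\Delta_kb_k=\sum_kw_k\xi_k+O_{\mathbb P}(n^{1/4})$.

*Step 4: the martingale.* Its normalized increments $n^{-1/2}w_k\xi_k$ are $O(n^{-1/4})$. For the conditional variances, write

$$V_k(Z_{k-1})-\mu(V)=(V_k-V)(Z_{k-1})+[\mu_k-\mu](V)+\Delta_kV+\tfrac12\{V(Z_{k-1})-V(Z_k)\},$$

and sum with weights $w_k^2\le C(n/k)^{1/2}$.

- The first two terms give $o_{\mathbb P}(n)$, by (4), (8) and $\sum_{k\le n}h_k=o(n)$.
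- The third has $L^1$ norm $O(\sqrt n)$ on each warm block, by Lemma 1, and so gives $O_{\mathbb P}(\sqrt n\log n)$.
- The last gives $O(\sqrt n)$, by summation by parts.

Dominated convergence gives $n^{-1}\sum_kw_k^2\to\int w^2$. Therefore $n^{-1/2}\sum_kw_k\xi_k\Rightarrow N(0,\mu(V)\int w^2)$. Let $\varepsilon\to0$. ∎

### B.3 Central limit theorems for Feynman–Kac flows

Let $\psi(t)=\sqrt{1+t^2}-1$. This function is convex and $1$-Lipschitz, with $\psi(t)\le t^2/2$ and $\psi(2t)\le4\psi(t)$. Consequently

$$\psi(x+y+z)\le x^2+2\psi(y)+|z|. \tag{9}$$

For a finite measure $\pi\ll\lambda$, put $D(\pi\mid\mu)=\int\psi(\pi/\mu-1)\,d\mu$. This is comparable to $h(\pi,\mu)^2$, because $\psi(t-1)\asymp(\sqrt t-1)^2$ on $[0,\infty)$.

Fix a level $j<p$, and write $\mu=\eta^{(j)}$, $\mu'=\eta^{(j+1)}$ and $\ell=\ell_j$. By FK1,

$$\int\ell(x,y)\,\mu(dx)=1,\qquad \int\ell(x,y)\,\mu'(dy)=L_j1(x)\le C. \tag{10}$$

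Define $\omega(N)=\iint\min(\ell^2/N,\ell)\,d\mu\,d\mu'$.

**Lemma 3.** *Let $(I,W)$ be $K$-warm, with $|I|\le N$, and let $S(y)=1_W\sum_{k\in I}\{\ell(Z_k,y)-1\}$. Then*

$$N\,\mathbb E\int\psi(S/N)\,d\mu'\le C_K\Big(N\omega(N)+\sum_{k\in I}h_k^2+1\Big).$$

*Proof.* Split $\ell=\ell'+\ell''$, where $\ell'=\ell1_{\{\ell\le N\}}$. On $W$, we can write $S(y)$ as

$$\sum_{k\in I}\Delta_k\ell'(\cdot,y)+\sum_{k\in I}\Delta_k\ell''(\cdot,y)+\sum_{k\in I}\{\mu_k(\ell(\cdot,y))-1\}$$

plus a boundary term, whose $L^1(\mu')$ norm is bounded by (10).

Apply Lemma 1 to the first sum, for each $y$. The sets $A_k$ do not depend on $y$, so we can integrate in $y$. Using the first bound on $R$ and (10), we get

$$\mathbb E\int U^2d\mu'\le C_KN^2\omega(N),\qquad \mathbb E\int|R|\,d\mu'\le C_K\sum_{k\in I}h_k^2.$$

The function $x\mapsto\int\ell''(x,y)\mu'(dy)$ is bounded and has $\mu$-integral at most $\omega(N)$. By (3), the second sum has expected $L^1(\mu')$ norm on $W$ at most $C_K\sum_{k\in I}(\omega(N)+h_k^2)$.

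For the third sum, Jensen's inequality for the probability $\ell(x,y)\mu(dx)$ and (10) give

$$\int\psi\big(\mu_k(\ell(\cdot,y))-1\big)\,\mu'(dy)\le CD(\mu_k\mid\mu)\le Ch_k^2.$$

Combine these bounds using (9) and the convexity of $\psi$. ∎

*Proof of Theorem 3.* Put $\beta=r-1$, and take $s=\infty$ if $f$ is bounded. Define

$$\pi_n^{(1)}=\eta^{(1)},\qquad \pi_n^{(j+1)}=\eta_n^{(j)}L_j,\qquad D_n^{(j)}=D(\pi_n^{(j)}\mid\eta^{(j)}).$$

We drop the level when it is clear. The target is $\mu_n=\pi_n/\pi_n(1)$, and both $\pi_n(1)$ and $D_n$ are bounded. The triangle inequality gives $h(\mu_n,\mu)\le2h(\pi_n,\mu)$, and Jensen's inequality gives $\psi(\pi_n(1)-1)\le D_n$. Hence

$$h_n^2+(\pi_n(1)-1)^2\le CD_n. \tag{11}$$

Steps 1 to 3 treat iMCMC.

*Step 1: accuracy of the targets.* This step works for any $\beta\in(0,1)$. We show by induction on $j$ that

$$\sum_kk^{\beta-1}D_k^{(j)}<\infty\quad\text{a.s.} \tag{12}$$

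This is trivial for $j=1$. Suppose that it holds at level $j$, and condition on the lower levels. Kronecker's lemma gives $\sum_{k\le n}D_k=o(n^{1-\beta})$.

Put $a_k=k\pi_k(1)>0$. The measures $a_k\mu_k=k\pi_k$ increase with $k$. By (11), each block $I_m$ contains some $k_m$ with $a_{k_m}/k_m\to1$. As $a_k$ is non-decreasing, B1 follows. Thus Lemma 2 applies at level $j$.

Let $j<p$. For $m<n$, let $S_{m,n}$ be the function in Lemma 3 for $(I_m\cap[1,n],W_m)$. By (10) and Lemma 2, the functions $n(\pi_n^{(j+1)}/\mu'-1)$ and $\sum_{m<n}S_{m,n}$ differ in $L^1(\mu')$ by at most a finite random variable independent of $n$. This difference contributes $O(1/n)$ to $D_n^{(j+1)}$, which is harmless in (12).

Since $\sum_{m<n}m<2n$, convexity and Lemma 3 give

$$\mathbb E\int\psi\Big(\frac1n\sum_{m<n}S_{m,n}\Big)d\mu'\le\frac Cn\sum_{m<n}\Big(m\omega(m)+\sum_{k\in I_m}h_k^2+1\Big).$$

Multiply by $n^{\beta-1}$ and sum over $n$. The result is at most a constant times

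$$\sum_mm^\beta\omega(m)+\sum_kk^{\beta-1}h_k^2+\sum_mm^{\beta-1}.$$

The first series is finite by FK2, because $\sum_mm^\beta\min(t^2/m,t)\le Ct^{1+\beta}$ when $m$ runs over the powers of two. The second is finite by (11) and the induction hypothesis. The third is geometric. This proves (12) at level $j+1$.

*Step 2: the test functions.* By Jensen's inequality and (10), $f_j\in L^s(\eta^{(j)})$. Also $\eta^{(j)}(f_j)=0$. At level $j$ put $\bar e_k=(1+\|f_j\|_{L^s(\mu_k)})D_k^{1-1/s}$. We claim that

$$\sum_{k\le n}\bar e_k=o(\sqrt n)\quad\text{a.s.} \tag{13}$$

For $s=\infty$ this follows from (12), since $\beta\ge1/2$.

For $s<\infty$, the condition on $s$ says that $a:=1+\beta(s-1)-s/2>1$. We first show that $\sum_kk^{-a}\mu_k^{(j)}(\varphi)<\infty$ a.s. for each non-negative $\varphi\in L^1(\eta^{(j)})$. This is clear for $j=1$. If it holds at level $j$, then Lemma 2 gives $\sum_kk^{-a}\varphi(Z_k^{(j)})<\infty$ a.s. The finitely many terms outside warm blocks are finite because each $Z_k^{(j)}$ has a density. For non-negative $\varphi\in L^1(\eta^{(j+1)})$ we have $L_j\varphi\in L^1(\eta^{(j)})$, and so

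$$\sum_kk^{-a}\pi_k^{(j+1)}(\varphi)\le C\sum_ll^{-a}L_j\varphi(Z_l^{(j)})<\infty.$$

Since $\inf_k\pi_k^{(j+1)}(1)>0$, the induction is complete. Hölder's inequality now gives

$$\sum_kk^{-1/2}\bar e_k\le C\Big(\sum_kk^{-a}\{1+\mu_k(|f_j|^s)\}\Big)^{1/s}\Big(\sum_kk^{\beta-1}D_k\Big)^{1-1/s}<\infty.$$

Kronecker's lemma proves (13). In particular, Proposition 4 applies at every level, conditionally on the lower levels.

The Cauchy–Schwarz inequality gives $|\mu_k(f_j)|\le h_k(\|f_j\|_{L^2(\mu_k)}+\|f_j\|_{L^2(\mu)})$. By (11),

$$|\mu_k(f_j)-\pi_k(f_j)|=|\mu_k(f_j)|\,|1-\pi_k(1)|\le C\bar e_k. \tag{14}$$

*Step 3: expansion over the levels.* Define $w^{[0]}_{n,k}=1$ and $w^{[i+1]}_{n,k}=\sum_{l=k}^nw^{[i]}_{n,l}/l$. By induction, these weights satisfy the conditions of Proposition 4, with limit $\log^i(1/t)/i!$. The square of this limit has integral $\binom{2i}{i}$ over $(0,1)$. Set

$$T_{n,j}=n^{-1/2}\sum_{k=1}^nw^{[p-j]}_{n,k}\{f_j(Z_k^{(j)})-\mu_k^{(j)}(f_j)\}.$$

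For $j\ge2$ we have $\pi_k^{(j)}(f_j)=k^{-1}\sum_{l\le k}f_{j-1}(Z_l^{(j-1)})$. So (8), (13) and (14) give, almost surely,

$$\sum_kw^{[p-j]}_{n,k}f_j(Z_k^{(j)})=\sqrt n\,T_{n,j}+\sum_kw^{[p-j+1]}_{n,k}f_{j-1}(Z_k^{(j-1)})+o(\sqrt n).$$

For $j=1$ the left side equals $\sqrt n\,T_{n,1}$. Therefore $\sqrt n\,\eta_n^{(p)}(f_p)=\sum_jT_{n,j}+o(1)$.

By Proposition 4, conditionally on the lower levels, $T_{n,j}$ converges to a centred normal law with the deterministic variance $\binom{2(p-j)}{p-j}\sigma_j^2(f_j)$. Conditioning successively from the top level down factorizes the limiting characteristic function. This proves the result for iMCMC.

*Step 4: sMCMC.* Dominated convergence and FK2 give $\omega(n)=o(n^{-\beta})$. Apply Lemma 3 to the single block of Appendix B.1 and use (5). By induction, $D_n^{(j)}=o_{\mathbb P}(n^{-\beta})$ at every level.

For $\varphi\ge0$, the conditional expectation of $1_{W_n}\eta_n^{(j)}(\varphi)$ is at most $K\mu_n^{(j)}(\varphi)$. A second induction therefore gives $\mu_n^{(j)}(\varphi)=O_{\mathbb P}(1)$ for non-negative $\varphi\in L^1(\eta^{(j)})$.

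Since $\beta(1-1/s)\ge1/2$, it follows that $\bar e_n=o_{\mathbb P}(n^{-1/2})$. By (14),

$$\eta_n^{(p)}(f_p)=\sum_{j=1}^p[\eta_n^{(j)}-\mu_n^{(j)}](f_j)+o_{\mathbb P}(n^{-1/2}).$$

Theorem 1 and successive conditioning finish the proof. ∎

### B.4 Proof of Theorem 4

*The model.* Choose integers $N_i\ge8^i$ with $\Psi(N_i^2)\le2^{-i}N_i^3$. The space consists of a hub $o$ and, for each $i\ge1$, a group of $iN_i$ pairs of points. Each pair consists of a *gate* and a *leaf*. Give each point of group $i$ the $\mu$-mass $N_i^{-2}$. The gates have total mass $\sum_ii/N_i<1/3$, as do the leaves. Give the remaining mass to $o$.

Let $\lambda$ be counting measure, $\eta^{(1)}=\mu$, $G_1=1$ and $M_1(x,\cdot)=\delta_x$. Then $\eta^{(2)}=\mu$ and $\ell_1(x,y)=1_{\{x=y\}}/\mu(y)$. For $1<r<3/2$,

$$\iint\Psi(\ell_1)\,d\mu\,d\mu\le C+2\sum_ii2^{-i}<\infty,\qquad \iint\ell_1^r\,d\mu\,d\mu\le1+2\sum_iiN_i^{2r-3}<\infty.$$

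At level one use the independent proposal $\mu$. The samples $X_1,X_2,\dots$ are then i.i.d., and the level-two target $\mu_k$ is their empirical measure. At level two use the following proposal $Q$:

- From a gate, propose $o$ or its leaf, each with probability $1/2$.
- From a leaf, propose its gate or stay, each with probability $1/2$.
- From $o$, propose each gate $x$ with probability $\mu(x)/(2\mu(o))$, and otherwise stay.

This kernel is $\mu$-reversible, so $P_\mu=Q$. Also $Q^2(x,o)\ge1/4$ for all $x$. This proves assertions 1 and 2.

*Leaves that are missed.* Start iMCMC from $\mu_1=\delta_{X_1}$. Let $B_i$ be the set of leaves of group $i$, and let $n_i=\lfloor N_i^2/i\rfloor$. Then $\mu(B_i)\to0$ and $\sqrt{n_i}\,\mu(B_i)\sim\sqrt i$.

Let $B_i'\subset B_i$ consist of the leaves whose gate appears among $X_1,\dots,X_{n_i}$. A gate of zero target mass is never accepted. So, unless the chain starts in $B_i$, all its visits to $B_i$ up to time $n_i$ are visits to $B_i'$. For $k\le n_i$, exchangeability and a union bound give

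$$\mathbb E\mu_k(B_i')=\mathbb P(X_1\in B_i')\le n_iN_i^{-2}\mu(B_i)\le\mu(B_i)/i.$$

Step 1 of Appendix B.3, with $r=5/4$, shows that Lemma 2 applies, here with $c=1$. Given level one, the expected number of visits to $B_i'$ within warm blocks is at most $16\sum_{k\le n_i}\mu_k(B_i')$. Only finitely many steps lie outside warm blocks, and $n_i\mu(B_i)\to\infty$. Hence $\eta_{n_i}^{(2)}(B_i)=o_{\mathbb P}(\mu(B_i))$. For sMCMC started from its target, the same conclusion follows directly from stationarity.

For either algorithm, put $T_n=\sqrt n[\eta_n^{(2)}-\mu]$. We have shown that

$$T_{n_i}(1_{B_i})\to-\infty\quad\text{in probability.} \tag{15}$$

*A single test function.* Suppose that $(T_n(f))_n$ were tight for every bounded $f$. The sets

$$\{f:\ \sup_n\mathbb P(|T_n(f)|>K)\le1/4\},\qquad K\in\mathbb N,$$

are closed in the supremum norm, by Fatou's lemma, and they would cover the bounded functions. By Baire's theorem, one of them contains a ball. Taking differences gives a constant $K'$ with $\mathbb P(|T_n(f)|>K')\le1/2$ for all $n$ and all $\|f\|_\infty\le1$. This contradicts (15) and proves assertion 3. ∎

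**Remark 1.** Keep only one pair in each group of this construction, and give the remaining mass to the hub. Then $\sum_x\sqrt{\mu(x)}<\infty$, which is FK2 with $r=3/2$, so Theorem 3 applies. Independently for each pair, the leaf is sampled before its gate with probability $1/2$. Until the gate appears, that leaf is an absorbing state of positive $\mu_k$-mass. Thus, almost surely, $P_{\mu_k}$ is reducible for infinitely many $k$, and the CLT nevertheless holds for every bounded test function.
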